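# A Relative-Error Eckart–Young Theorem over All Projected Tensor-Tensor Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected tensor-tensor product compresses a third-order tensor through a matrix $Q$ with $p$ orthonormal columns. Keegan and Newman proved that the truncated tensor SVD is the best rank-$k$ approximation once $Q$ is fixed. Its error can still exceed the error for another $Q$ by an unbounded factor, even when $Q$ consists of the leading mode-3 singular vectors. We give a guarantee against all choices of $Q$ at once. For every real or complex tensor and every $\varepsilon\in(0,1]$, we compute a transformation whose squared error is within a factor $1+\varepsilon$ of the best possible, without increasing $k$ or $p$. In exact real arithmetic, the search costs one higher-order SVD and $2^{O(p^2/\varepsilon^2)}(pk)^{O(p^2)}$ further operations, which is polynomial for fixed $p$ and $\varepsilon$. The method rests on an explicit bound for the loss caused by confining $Q$ to the span of $m$ leading mode-3 singular vectors. For $m=p$ the loss factor is at most $2+\sqrt2$, and no smaller constant works for all $p$ and $k$. We also show that the running time cannot be polynomial in $1/\varepsilon$ for any fixed $p\ge2$ unless $\mathrm P=\mathrm{NP}$, and that its exponent must depend on $p$ unless $\mathrm{FPT}=\mathrm W[1]$.

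## 1. Introduction

Low-rank tensor decompositions are a standard way to compress multiway data such as videos and hyperspectral images. For most tensor formats, truncating a decomposition does not give a best approximation. The $\star_M$-framework is an exception. If $M$ is unitary, then transforming the tubes by $M$ and truncating the SVD of each frontal slice is optimal in the resulting algebra [11].

Keegan and Newman [10] replaced the square transformation by a matrix $Q$ with $p$ orthonormal columns, which also compresses the third mode. Their main theorem is an Eckart–Young theorem for this projected product. It compares the truncated SVD with other tensors built from the *same* $Q$. However, every dense $Q$ leads to the same storage cost, so a user would like to compare against all of them. It is shown in [10] that the leading mode-3 singular vectors minimize one of the two error terms but need not minimize their sum. Optimizing $Q$ is left there as future work.

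### 1.1. Our Contributions

Let $E^*$ be the least squared error of a rank-$k$ approximation under any projected product of dimension $p$.

Our main result (Theorem 4.5) is a deterministic algorithm that returns a $Q$ whose truncated SVD has squared error at most $(1+\varepsilon)E^*$. It needs no assumption on the tensor and keeps $k$ and $p$ unchanged. After one higher-order SVD (HOSVD), the search takes $2^{O(p^2/\varepsilon^2)}(pk)^{O(p^2)}$ operations in exact real arithmetic, regardless of the size of the tensor. An analogous result holds for the SVDII truncation.

The algorithm is based on a structural result (Theorem 3.2). For $2\le p\le m$, the span of the $m$ leading mode-3 singular vectors contains a transformation with squared error at most
$$
\left(1-\sqrt{\frac{p-1}{m+p-2}}\right)^{-1}E^*.
$$
For $k\ge p-1$, this factor is asymptotically sharp as $p\to\infty$ with $m/p$ fixed, and $m=\Theta(p/\varepsilon^2)$ vectors are necessary and sufficient for a factor $1+\varepsilon$. For $p=1$ the best factor is exactly $1+1/m$.

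Finally, two reductions (Theorems 5.1 and 5.2) relate the exponents $1/\varepsilon^2$ and $p^2$ in the running time to the complexity of classical graph problems.

### 1.2. Related Work

Several papers determine which *fixed* products have an Eckart–Young theorem. Mor [14] characterizes the invertible transformations with this property, and Hoyos and Kileel [9] characterize the admissible inner products over $*$-algebras. Other papers learn the transformation from data. Kong, Lu, and Lin [12] do so for tensor completion, and Newman and Keegan [15] use variable projection with Riemannian optimization. These methods do not bound the error relative to the global optimum. For $k=1$, the problem is CP approximation with one orthonormal factor, and Yang [17] gives approximation bounds for its maximization form.

Relative-error schemes for the CP, Tucker, and tensor-train formats were developed by Song, Woodruff, and Zhong [16] and by Mahankali, Woodruff, and Zhang [13]. When the rank may not increase, their running times are exponential in the rank. We follow the general plan of [16], which is dimension reduction followed by a polynomial system solver. In our setting the solver needs only $O(p^2)$ variables, so the dependence on $k$ is polynomial for fixed $p$.

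Our use of leading singular subspaces is closest to the work of Feldman, Schmidt, and Sohler [8] and Cohen et al. [4]. The sufficiency of $O(p/\varepsilon^2)$ singular vectors, with a larger constant, can be extracted from the argument of [8]. Section 3 adds an asymptotically sharp constant that is valid down to $m=p$, together with the lower bound. Lemma 4.1 adapts the projection-cost argument of [4, 8]. For the HOSVD itself, tightness of the classical approximation factor was proved by Fahrbach and Ghadiri [7].

### 1.3. Outline of the Paper

Section 2 fixes notation and recalls the theorem of [10]. Section 3 studies transformations in a leading mode-3 subspace. Section 4 develops the algorithm and proves the main theorem. Section 5 contains the two reductions, and Section 6 lists open questions.

## 2. Background

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathrm{St}_{n,p}=\{Q\in\mathbb F^{n\times p}:Q^HQ=I_p\}$. Unsubscripted norms are Frobenius or Euclidean norms, and $\|\cdot\|_2$ is the spectral norm.

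For $\mathcal A\in\mathbb F^{n_1\times n_2\times n_3}$, let $A_{(l)}$ be the mode-$l$ unfolding, and let $U_l$ be a square matrix of its left singular vectors, ordered by decreasing singular value. We abbreviate $A=A_{(3)}$ and $\sigma_j=\sigma_j(A)$, padding singular values with zeros when needed. The rows of $A$ are the vectorized frontal slices, and $\mathcal A\times_3M$ is the tensor with mode-3 unfolding $MA$. Throughout, $1\le p\le n_3$ and $1\le k\le\min(n_1,n_2)$.

**Definition 2.1 (projected product [10]).** For $Q\in\mathrm{St}_{n_3,p}$, set
$$
\mathcal X\star'_Q\mathcal Y=\big[(\mathcal X\times_3Q^H)\,\triangle\,(\mathcal Y\times_3Q^H)\big]\times_3Q,
$$
where $\triangle$ multiplies corresponding frontal slices. The set of rank-$k$ representations is
$$
\mathfrak B_k(Q)=\{\mathcal X\star'_Q\mathcal Y:\ \mathcal X\in\mathbb F^{n_1\times k\times n_3},\ \mathcal Y\in\mathbb F^{k\times n_2\times n_3}\}.
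$$

Let $\mathsf R_k$ be the set of $p\times n_1n_2$ matrices whose rows are vectorized $n_1\times n_2$ matrices of rank at most $k$. Then $\mathfrak B_k(Q)$ consists of the tensors with mode-3 unfolding $QB$ for some $B\in\mathsf R_k$.

**Definition 2.2 (truncated $\star'_Q$-SVD [10]).** The *transformed slices* $X_1,\dots,X_p$ are the frontal slices of $\mathcal A\times_3Q^H$. The tensor $\mathcal A_k(Q)$ is obtained by replacing each $X_i$ by its rank-$k$ truncated SVD and applying $\times_3Q$.

**Theorem 2.3 (Optimality for a Fixed Transformation [10]).** *The tensor $\mathcal A_k(Q)$ is a nearest point to $\mathcal A$ in $\mathfrak B_k(Q)$. Its squared error is*
$$
E_{\mathcal A}(Q)=\|A\|^2-\|Q^HA\|^2+\operatorname{dist}(Q^HA,\mathsf R_k)^2. \tag{2.1}
$$

We call $\|A\|^2-\|Q^HA\|^2$ the projection error. We write the retained energy and the optimal error as
$$
G_{\mathcal A}(Q)=\|\mathcal A\|^2-E_{\mathcal A}(Q)=\sum_{i=1}^p\sum_{j=1}^k\sigma_j(X_i)^2,
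\qquad
E^*=\min_{Q\in\mathrm{St}_{n_3,p}}E_{\mathcal A}(Q).
$$
The minimum exists by compactness. The three unfoldings of $\mathcal A_k(Q)$ have ranks at most $pk$, $pk$, and $p$. The matrix Eckart–Young theorem therefore gives
$$
E^*\ge\sum_{j>p}\sigma_j^2,\qquad E^*\ge\sum_{j>pk}\sigma_j(A_{(l)})^2\quad(l=1,2). \tag{2.2}
$$
When all frontal slices are diagonal, we take the truncation that keeps $k$ diagonal entries of largest modulus in each transformed slice.

## 3. Transformations from the Leading Mode-3 Subspace

The choice $Q=U_3(:,1{:}p)$ has no relative-error guarantee.

**Example 3.1 (Unbounded Loss for $U_3$).** Let $k=1$ and $p=n_3=2$. Take frontal slices $e_1e_1^T$ and $vv^T$, where $v=(e_1+e_2)/\sqrt2$. The choice $Q=I_2$ shows that $E^*=0$. On the other hand,
$$
AA^H=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},
$$
so up to phases, the slices transformed by $U_3$ are $(e_1e_1^T\pm vv^T)/\sqrt2$. Both have rank two, and hence $E_{\mathcal A}(U_3)>0$.

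In this example the subspace is correct and only the basis is poor. We now show that a leading subspace always contains a good transformation. For $m\ge p$, define
$$
s=s(p,m)=\begin{cases}\dfrac1{m+1},&p=1,\\[2mm] \sqrt{\dfrac{p-1}{m+p-2}},&p\ge2.\end{cases}
$$
We will use the inequalities
$$
s^2\le\frac p{m+p}\le\frac12,\qquad p-1\le s^2(m+p-2),\qquad p\le s(m+p). \tag{3.1}
$$
They are immediate for $p=1$. For $p\ge2$, the first follows from $m\ge p$, the second is an equality, and the third follows from $\frac{p^2}{(m+p)^2}\le\frac{p/2}{m+p}\le s^2$.

**Theorem 3.2 (Quasi-Optimality of the Leading Subspace).** *Let $p\le m\le n_3$ and $\mathcal H_m=\operatorname{range}U_3(:,1{:}m)$. For every $Q\in\mathrm{St}_{n_3,p}$ and every $B\in\mathbb F^{p\times n_1n_2}$, there are $\gamma\in[0,1]$ and $Q'\in\mathrm{St}_{n_3,p}$ with columns in $\mathcal H_m$ such that*
$$
(1-s)\|A-\gamma Q'B\|^2\le\|A-QB\|^2. \tag{3.2}
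$$
*Consequently,*
$$
\min_{\operatorname{range}Q'\subseteq\mathcal H_m}E_{\mathcal A}(Q')\le\frac{E^*}{1-s}. \tag{3.3}
$$
*In particular, some orthonormal basis of $\mathcal H_p$ has squared error at most $(2+\sqrt2)E^*$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal H_m$. For a unitary $W$, replacing $(Q,B)$ by $(QW,W^HB)$ does not affect the assertion (3.2). We may therefore assume that
$$
Q^H\Pi Q=\operatorname{diag}(c_1^2,\dots,c_p^2),\qquad 1\ge c_1\ge\dots\ge c_p\ge0.
$$
Put $t_i=\sqrt{1-c_i^2}$. The columns of $Q$ have the form $q_i=c_ih_i+t_ig_i$. Here $h_1,\dots,h_p$ are orthonormal in $\mathcal H_m$, where those with $c_i=0$ are chosen by orthonormal completion. The vectors $g_i$ with $t_i>0$ are orthonormal in $\mathcal H_m^\perp$, and we set $g_i=0$ when $t_i=0$.

Let $\alpha_i=\|h_i^HA\|$, $\beta_i=\|g_i^HA\|$, and $\lambda=\sigma_m^2$. Completing the $h_i$ to a basis of $\mathcal H_m$ gives
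$$
\beta_i^2\le\lambda\le\alpha_i^2,\qquad \|A\|^2\ge(m-p)\lambda+\sum_i(\alpha_i^2+\beta_i^2). \tag{3.4}
$$
Since $\mathcal H_m$ is invariant under $AA^H$, the rows $h_i^HA$ and $g_i^HA$ are orthogonal. Let $b_i$ be row $i$ of $B$. By Bessel's inequality, there are $x_i,y_i\ge0$ with
$$
|\langle h_i^HA,b_i\rangle|=\alpha_ix_i,\qquad |\langle g_i^HA,b_i\rangle|=\beta_iy_i,\qquad x_i^2+y_i^2\le\|b_i\|^2.
$$

Take the columns of $Q'$ to be the $h_i$, multiplied by phases so that $\operatorname{Re}\langle A,Q'B\rangle=\sum_i\alpha_ix_i$. Set
$$
\gamma=c_1,\qquad \delta=1-(1-s)\gamma^2=sc_1^2+t_1^2\ge s.
$$
Let $\Delta$ be the right side of (3.2) minus the left side. We expand the squares, use $c_i-(1-s)\gamma\le sc_i$, and then minimize over $x_i$ and $y_i$:
$$
\begin{aligned}
\Delta&\ge s\|A\|^2+\sum_i\Big[\delta(x_i^2+y_i^2)-2\big(c_i-(1-s)\gamma\big)\alpha_ix_i-2t_i\beta_iy_i\Big]\\
&\ge s\|A\|^2-\frac1\delta\sum_i\big(s^2c_i^2\alpha_i^2+t_i^2\beta_i^2\big).
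\end{aligned}
$$
Since $s-s^2c_i^2/\delta\ge0$, the bounds (3.4) yield
$$
\Delta\ge\lambda\Big[s(m-p)-\sum_i\varphi_i\Big],\qquad
\varphi_i=\frac{s^2c_i^2}{\delta}-s+\max\Big\{\frac{t_i^2}\delta-s,\,0\Big\}.
$$
It remains to prove that $\sum_i\varphi_i\le s(m-p)$. If $t_i^2\le s\delta$, then $\varphi_i\le0$. Otherwise,
$$
\varphi_i=\frac{s^2c_i^2+t_i^2}{\delta}-2s\le\frac1\delta-2s\le\frac1s-2s.
$$

Suppose first that $t_1^2\le s\delta$. Then $\varphi_1\le0$, and $1/s-2s\ge0$ by (3.1). Using (3.1) again,
$$
\sum_i\varphi_i\le(p-1)\Big(\frac1s-2s\Big)\le s(m+p-2)-2s(p-1)=s(m-p).
$$

Suppose next that $t_1^2>s\delta$. Then $t_i^2>s\delta$ for every $i$, so
$$
\sum_i\varphi_i\le\frac{s^2c_1^2+t_1^2+p-1}{\delta}-2sp
=\frac{(s^2+p-1)c_1^2+pt_1^2}{sc_1^2+t_1^2}-2sp.
$$
By (3.1), we have $s^2+p-1\le s^2(m+p)$ and $p\le s(m+p)$. The last fraction is therefore at most $s(m+p)$, and again $\sum_i\varphi_i\le s(m-p)$.

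This proves (3.2). To obtain (3.3), apply it to an optimal pair $(Q,B)$ with $B\in\mathsf R_k$, and note that $\gamma B\in\mathsf R_k$. $\square$

### 3.1. Sharpness of the Constant

Let $c(p,m,k)$ be the smallest constant that can replace $1/(1-s)$ in (3.3) for tensors of all sizes.

**Theorem 3.3 (Lower Bound for the Leading Subspace).** *Over either field, $c(1,m,k)=1+1/m$. For $2\le p\le m$ and $k\ge p-1$,*
$$
\frac1{1-s\sqrt{1-1/p}}\le c(p,m,k)\le\frac1{1-s}.
$$

*Proof.* The upper bounds are Theorem 3.2. For the lower bounds we use real diagonal slices, a large integer $D$, and a number $\beta\in(0,1)$. A *flat slice* equals $D^{-1/2}$ on a block of $D$ diagonal positions that no other slice uses, and is zero elsewhere.

For $p=1$, take $m$ flat slices and one slice with a single nonzero entry $\beta$. The flat slices determine $\mathcal H_m$. Every $Q$ in that subspace has error at least $m+\beta^2-k/D$, whereas $E^*\le m$. Now let $D\to\infty$ and $\beta\to1$.

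For $p\ge2$, put $M=m+p-2$ and $z=\sqrt{M/p}\ge1$. Let $O=[o_1,\dots,o_p]$ be a real orthogonal matrix with $o_1=p^{-1/2}(1,\dots,1)^T$. We use $m+p-1$ slices:

- Slice $1$ equals $z\sqrt p$ on the first $k+1$ diagonal positions.
- Slices $2,\dots,m$ are flat.
- For $j=2,\dots,p$, slice $m+j-1$ equals $-\beta o_j$ on the first $p$ diagonal positions.

These slices are mutually orthogonal. The first $m$ have norm at least $1$, and the others have norm $\beta$. Thus $\mathcal H_m=\operatorname{span}(e_1,\dots,e_m)$.

A unit vector $q\in\mathcal H_m$ retains energy at most $|q_1|^2kpz^2+k/D$. Summing over columns, every $Q$ with range in $\mathcal H_m$ satisfies
$$
E_{\mathcal A}(Q)\ge pz^2+m-1+(p-1)\beta^2-pk/D.
$$
The right side tends to $2M$ as $D\to\infty$ and $\beta\to1$.

Now use the orthonormal columns $O_{i1}e_1+\sum_{j\ge2}O_{ij}e_{m+j-1}$ for $i=1,\dots,p$. The projection error is $m-1$. Transformed slice $i$ is supported on the first $k+1$ positions, and its $i$th diagonal entry is $z-\beta(1-1/p)$. Discarding that entry gives
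$$
E^*\le m-1+p\big(z-\beta(1-1/p)\big)^2.
$$
The limit of the right side is at most $2M-2(p-1)z$. Since $(p-1)z/M=s\sqrt{1-1/p}$, the bound follows. $\square$

If $p\to\infty$ with $m/p\to\nu$ and $k\ge p-1$, then
$$
c(p,m,k)\to\Big(1-\frac1{\sqrt{1+\nu}}\Big)^{-1},
$$
which equals $2+\sqrt2$ at $\nu=1$. For $\varepsilon\le1$, the bound $s^2\le p/(m+p)$ shows that $m\ge3p/\varepsilon^2$ suffices for a factor $1+\varepsilon$. Conversely, for $p\ge2$ we have $s\sqrt{1-1/p}\ge\sqrt{p/(8m)}$, so $m\ge p/(8\varepsilon^2)$ is necessary when $k\ge p-1$.

## 4. An Eckart–Young Theorem over All Projected Products

We count exact arithmetic operations and comparisons on real numbers. Matrix SVDs and real roots of univariate polynomials are treated as primitives of polynomial cost. Remark 4.6 discusses finite precision.

Given $\varepsilon\in(0,1]$, set
$$
\eta=\frac\varepsilon{18},\qquad L=\lceil2\log_2(1/\eta)\rceil,\qquad m=\min(n_3,2^Lp),\qquad r=pk+\lceil pk/\eta\rceil.
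$$
Let $r_l=\min(r,n_l)$ for $l=1,2$, and let $U=U_3(:,1{:}m)$. The core of the truncated HOSVD [6] is
$$
\mathcal C=\mathcal A\times_1U_1(:,1{:}r_1)^H\times_2U_2(:,1{:}r_2)^H\times_3U^H.
$$

We first show that the core suffices to compare transformations. We then reduce the search to a finite list of subspaces of dimension at most $3p$, and finally solve the problem in each subspace.

**Lemma 4.1 (The Core Preserves Retained Energy).** *For every $Y\in\mathrm{St}_{m,p}$,*
$$
G_{\mathcal C}(Y)\le G_{\mathcal A}(UY)\le G_{\mathcal C}(Y)+2\eta E^*.
$$

*Proof.* For $l=1,2$, let $P_l$ project onto the first $r_l$ columns of $U_l$, and put $\tau_l=\sigma_{r+1}(A_{(l)})$. Let $X$ be a frontal slice of $\mathcal A\times_3(UY)^H$. The corresponding slice of $\mathcal C\times_3Y^H$ has the same nonzero singular values as $P_1XP_2^T$.

The matrix $X$ is $A_{(1)}$ times a matrix with orthonormal columns, so $\|(I-P_1)X\|_2\le\tau_1$. In the same way, $\|X(I-P_2^T)\|_2\le\tau_2$. Applying Weyl's inequality twice to Gram matrices gives
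$$
\sigma_j(P_1XP_2^T)^2\le\sigma_j(X)^2\le\sigma_j(P_1X)^2+\tau_1^2\le\sigma_j(P_1XP_2^T)^2+\tau_1^2+\tau_2^2.
$$
Sum over $j\le k$ and over the $p$ slices. By (2.2), $pk\,\tau_l^2\le pkE^*/(r+1-pk)\le\eta E^*$. $\square$

### 4.1. A List of Candidate Subspaces

For $a\ge b$ and $0<\theta\le1$, consider the matrices in $\mathbb F^{a\times b}$ whose real coordinates are integers with absolute values summing to at most $4ab/\theta$. Let $\mathcal N(a,b,\theta)\subset\mathrm{St}_{a,b}$ contain one polar factor of each.

**Lemma 4.2 (An Explicit Net).** *The set $\mathcal N(a,b,\theta)$ is generated from at most $(17/\theta)^{2ab}$ matrices. Every $W\in\mathrm{St}_{a,b}$ is within distance $\theta\sqrt b$ of it.*

*Proof.* There are at most $2ab$ real coordinates. The number of integer matrices is therefore at most
$$
2^{2ab}\binom{2ab+\lfloor4ab/\theta\rfloor}{2ab}\le\big(2e(1+2/\theta)\big)^{2ab}\le(17/\theta)^{2ab}.
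$$
Round the real coordinates of $W$ toward zero to multiples of $h=\theta/\sqrt{8a}$, and call the result $\widetilde W$. Then $\|W-\widetilde W\|\le\theta\sqrt b/2$. The real coordinates of $\widetilde W/h$ have absolute sum at most $\sqrt{2ab}\,\sqrt b/h=4ab/\theta$. Any polar factor of $\widetilde W/h$ is a nearest point of $\mathrm{St}_{a,b}$ to $\widetilde W$, so it lies within $\theta\sqrt b$ of $W$. $\square$

We do not discretize the first $2p$ rows of a transformation, because the leading singular values can be arbitrarily large compared with $E^*$. We split the remaining rows into dyadic blocks and use coarser nets where the singular values are smaller, as in the usual covering argument for ellipsoids.

If $m\le2p$, let $\mathcal V=\{I_m\}$. Otherwise, consider the nonempty blocks among
$$
J_l=\{j\le m:\ 2^lp<j\le2^{l+1}p\},\qquad l=1,\dots,L-1.
$$
Put $a_l=|J_l|$ and $b_l=\min(a_l,p)$. Also put $a_0=\sum_{l\ge1}b_l\le Lp$ and $b_0=\min(a_0,p)$. Let $\mathcal V$ consist of all matrices
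$$
V=\begin{bmatrix}I_{2p}&0\\0&\operatorname{diag}(W_1',W_2',\dots)\,W_0'\end{bmatrix},
\qquad W_l'\in\mathcal N(a_l,b_l,2^{l-L})\quad(l\ge0).
$$
In both cases $\mathcal V\subset\mathrm{St}_{m,d}$ for some $d$ with $p\le d\le3p$. Lemma 4.2 gives
$$
\log_2|\mathcal V|\le2Lp^2(L+5)+\sum_{l=1}^{L-1}2^{l+1}p^2(L-l+5)=O(2^Lp^2)=O(p^2/\varepsilon^2). \tag{4.1}
$$

**Lemma 4.3 (One Candidate Is Nearly Optimal).** *There are $V\in\mathcal V$ and $Z\in\mathrm{St}_{d,p}$ with $E_{\mathcal A}(UVZ)\le(1+14\eta)E^*$.*

*Proof.* Either $m=n_3$, or $s(p,m)\le2^{-L/2}\le\eta$ and Theorem 3.2 applies. In both cases some $Y\in\mathrm{St}_{m,p}$ satisfies $E_{\mathcal A}(UY)\le(1+2\eta)E^*$. If $m\le2p$, we are done.

Otherwise, let $Y_t$ consist of the rows of $Y$ after row $2p$. Factor its block $J_l$ as $W_lK_l$ with $W_l\in\mathrm{St}_{a_l,b_l}$. Stack the matrices $K_l$ and factor the result as $W_0K$ with $W_0\in\mathrm{St}_{a_0,b_0}$. Writing $W=\operatorname{diag}(W_1,W_2,\dots)$, we have
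$$
Y_t=WW_0K,\qquad \|K\|_2\le1.
$$
For each $l\ge0$, choose a net point $W_l'$ with $\|W_l'-W_l\|\le2^{l-L}\sqrt p$, and let $W'=\operatorname{diag}(W_1',W_2',\dots)$. Define $Y'$ by replacing $Y_t$ with $Y_t'=W'W_0'K$. Since $Y_t'^HY_t'=K^HK=Y_t^HY_t$, the columns of $Y'$ remain orthonormal. By construction, $Y'=VZ$ with $V\in\mathcal V$ and $Z\in\mathrm{St}_{d,p}$.

Let $\Sigma_t=\operatorname{diag}(\sigma_{2p+1},\dots,\sigma_m)$. By (2.2), $\|\Sigma_t\|^2\le E^*$, and $\sigma_j^2\le E^*/(j-p)\le2^{1-l}E^*/p$ for $j\in J_l$. Hence
$$
\|\Sigma_t(W'-W)\|^2\le\sum_{l=1}^{L-1}2^{1-l}4^{l-L}E^*\le2\eta^2E^*,
\qquad
\|\Sigma_t\|_2\,\|W_0'-W_0\|\le\eta^2\sqrt{E^*}.
$$
Since $Y_t'-Y_t=(W'-W)W_0'K+W(W_0'-W_0)K$, it follows that
$$
\xi:=\|\Sigma_t(Y_t'-Y_t)\|\le2\eta\sqrt{E^*}.
$$

The rows of $U^HA$ are orthogonal with norms $\sigma_j$. Therefore $\|(UY')^HA-(UY)^HA\|=\xi$, and the projection error changes by at most
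$$
\big|\,\|\Sigma_tY_t'\|^2-\|\Sigma_tY_t\|^2\big|\le2\sqrt{E^*}\,\xi\le4\eta E^*.
$$
The distance in (2.1) is at most $\sqrt{2E^*}$ at $UY$, and it changes by at most $\xi$. Its square thus grows by at most $2\sqrt{2E^*}\,\xi+\xi^2\le8\eta E^*$. Adding these increases to $(1+2\eta)E^*$ proves the lemma. $\square$

### 4.2. Optimizing within a Small Subspace

We use two algorithms from real algebraic geometry [1, Chapters 13 and 14]. Suppose we are given $S$ real polynomials of degree at most $D\ge2$ in $v$ variables. In $(SD)^{O(v)}$ operations, one can list all sign vectors that they realize on $\mathbb R^v$. Within the same bound, one can minimize a coordinate over any specified union of the corresponding sign cells and return a minimizer if one exists.

Treating the entries of the low-rank factors as variables would make $v$ grow with $k$. We avoid this by counting singular values above a sequence of thresholds.

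**Lemma 4.4 (The Small Problem).** *Let $\mathcal D\in\mathbb F^{r_1\times r_2\times d}$ with $p\le d\le3p$. In $(pr/\eta)^{O(p^2)}$ operations, one can find $\widehat Z\in\mathrm{St}_{d,p}$ with $E_{\mathcal D}(\widehat Z)\le(1+\eta)\min_ZE_{\mathcal D}(Z)$.*

*Proof.* Let $X_i(Z)$ be the transformed slices of $\mathcal D$. On $\mathrm{St}_{d,p}$, the error $E_{\mathcal D}(Z)$ is a sum of at most $J=pr+1$ nonnegative continuous functions $\mu_a(Z)$. They are the projection error $\mu_0=\|\mathcal D\|^2-\sum_i\|X_i\|^2$ and the discarded squared singular values.

Put $N=J+\lceil J/\eta\rceil$. Call $(Z,t)\in\mathrm{St}_{d,p}\times[0,\infty)$ *admissible* if there are nonnegative integers $\ell_a$ such that
$$
\mu_a(Z)\le\ell_at\ \text{ for all }a,\qquad \sum_a\ell_a\le N.
$$
The admissible set is closed, and $E_{\mathcal D}(Z)\le Nt$ on it.

Let $Z^*$ be optimal, with error $e$. Then $(Z^*,t)$ is admissible for $t=e/(N-J)$: take $\ell_a=\lceil\mu_a/t\rceil$ if $e>0$, and $\ell_a=0$ if $e=0$. By compactness, an admissible pair $(\widehat Z,\hat t)$ with least $t$ exists. It satisfies
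$$
E_{\mathcal D}(\widehat Z)\le N\hat t\le\frac{Ne}{N-J}\le(1+\eta)e.
$$

To compute this pair, consider the following real polynomials in $t$ and the real coordinates of $Z$:

- the variable $t$, and the real and imaginary parts of the entries of $Z^HZ-I$;
- the polynomials $\mu_0-\ell t$, for $0\le\ell\le N$;
- the coefficients of the characteristic polynomials of $X_i^HX_i-\ell tI$, for $1\le i\le p$ and $0\le\ell\le N$.

There are $O(p^2+prN)$ of them, each of degree at most $2r$, in at most $6p^2+1$ variables. They can be expanded within the stated cost using Newton's identities.

Descartes' rule of signs is exact for polynomials with only real roots. The signs of our polynomials therefore determine how many eigenvalues of each $X_i^HX_i$ exceed each threshold $\ell t$. They consequently determine which inequalities $\mu_a\le\ell t$ hold, and hence whether $(Z,t)$ is admissible. We list the realizable sign vectors, keep the admissible ones, and minimize $t$ over their cells. $\square$

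### 4.3. The Algorithm and Its Guarantee

**Algorithm 1 (Near-Optimal Projected Product).**

1. **Inputs:** $\mathcal A$, rank $k$, projection dimension $p$, accuracy $\varepsilon\in(0,1]$.
2. Compute $U$ and the HOSVD core $\mathcal C$.
3. For each $V\in\mathcal V$, apply Lemma 4.4 to $\mathcal C_V=\mathcal C\times_3V^H$ to obtain $Z_V$.
4. Choose $\widehat V\in\mathcal V$ that maximizes $G_{\mathcal C}(VZ_V)$.
5. **Return:** $\widehat Q=U\widehat VZ_{\widehat V}$ and the truncated $\star'_{\widehat Q}$-SVD of $\mathcal A$.

**Theorem 4.5 (Relative-Error Eckart–Young Theorem).** *For every $\mathcal A\in\mathbb F^{n_1\times n_2\times n_3}$ and $\varepsilon\in(0,1]$, Algorithm 1 returns $\widehat Q\in\mathrm{St}_{n_3,p}$ such that*
$$
\|\mathcal A-\mathcal A_k(\widehat Q)\|^2\le(1+\varepsilon)\min_{Q\in\mathrm{St}_{n_3,p}}\ \min_{\mathcal B\in\mathfrak B_k(Q)}\|\mathcal A-\mathcal B\|^2.
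$$
*Apart from the HOSVD in Step 2 and forming the output in Step 5, it uses*
$$
2^{O(p^2/\varepsilon^2)}(pk)^{O(p^2)}
$$
*operations in exact real arithmetic.*

*Proof.* Take $V$ and $Z$ from Lemma 4.3, and put $e=\|\mathcal A\|^2-G_{\mathcal C}(VZ)$. Lemmas 4.1 and 4.3 give $e\le(1+16\eta)E^*$.

We have $G_{\mathcal C_V}(Z)=G_{\mathcal C}(VZ)$ and $\|\mathcal C_V\|\le\|\mathcal A\|$, so $E_{\mathcal C_V}(Z)\le e$. Lemma 4.4 then gives $G_{\mathcal C}(VZ_V)\ge G_{\mathcal C}(VZ)-\eta e$. By Lemma 4.1 and the choice in Step 4,
$$
E_{\mathcal A}(\widehat Q)\le\|\mathcal A\|^2-G_{\mathcal C}(VZ_V)\le(1+\eta)(1+16\eta)E^*\le(1+\varepsilon)E^*.
$$
By Theorem 2.3, the double minimum in the statement equals $E^*$.

By (4.1), there are $2^{O(p^2/\varepsilon^2)}$ candidates. Since $r=O(pk/\varepsilon)$, each costs $(2pk/\varepsilon)^{O(p^2)}$ operations. The factor $(2/\varepsilon)^{O(p^2)}$ is absorbed by $2^{O(p^2/\varepsilon^2)}$. $\square$

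If $\mathcal A$ has an exact rank-$k$ representation under some projected product of dimension $p$, the algorithm finds one. Taking $p=n_3$ gives the corresponding result for unitary $\star_M$-products.

**Remark 4.6 (Finite Precision).** For rational input, the singular vectors in Step 2 can be approximated to $b$ bits in time polynomial in $b$ and the input length. Each $\mathcal C_V$ can then be rounded to a rational tensor, to which the bit-complexity bounds of [1] apply. The retained energy is Lipschitz in the tensor and the transformation on bounded sets. Thus, for fixed $p$, the guarantee holds up to an additive error $2^{-b}$ in $2^{O(1/\varepsilon^2)}$ times polynomially many bit operations.

### 4.4. The $\star'_Q$-SVDII

The SVDII truncation of [10, 11] keeps the $\kappa$ largest singular values across all transformed slices. It corresponds to replacing $\mathsf R_k$ by the set of matrices whose reshaped rows have ranks summing to at most $\kappa$.

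**Corollary 4.7 (Near-Optimal SVDII).** *The bound (3.3) and Theorem 4.5 hold for the SVDII with total rank $\kappa\ge1$. The search costs $2^{O(p^2/\varepsilon^2)}(p\kappa)^{O(p^2)}$ operations.*

*Proof.* The new constraint set is closed and invariant under scaling, so (2.1) and (3.3) are unchanged. Both (2.2) and Lemma 4.1 hold with $pk$ replaced by $\kappa$, where now $r=\kappa+\lceil\kappa/\eta\rceil$. Lemma 4.3 uses only (2.1), (2.2), and (3.3). In Lemma 4.4, adding the counts over all slices determines whether the $j$th largest squared singular value overall exceeds $\ell t$. Admissibility is therefore still determined by the same signs. The proof of Theorem 4.5 now applies as written. $\square$

### 4.5. Comparison to Tucker Approximation

Keegan and Newman compare their truncation with the truncated HOSVD. Theorem 4.5 allows a comparison with the best Tucker approximation.

**Corollary 4.8 (Comparison with Every Tucker Tensor).** *If $\mathcal T$ has multilinear rank at most $(k_1,k_2,p)$ and $\min(k_1,k_2)\le k$, then*
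$$
\|\mathcal A-\mathcal A_k(\widehat Q)\|^2\le(1+\varepsilon)\|\mathcal A-\mathcal T\|^2.
$$

*Proof.* Choose $Q$ whose range contains the tubes of $\mathcal T$. Every linear combination of frontal slices of $\mathcal T$ has rank at most $k$. Hence $\mathcal T\in\mathfrak B_k(Q)$, and Theorem 4.5 applies. $\square$

## 5. Obstacles to Faster Algorithms

A *$\Gamma$-estimate* of $E^*$ is a number in $[E^*,\Gamma E^*]$. A near-optimal transformation yields such an estimate by evaluating its error. In this section, running times count bit operations. Both reductions use integer diagonal slices and hold over either field.

### 5.1. Dependence on the Accuracy

**Theorem 5.1 (Reduction from Maximum Cut).** *Fix $p\ge2$. Given a cubic graph with $N$ vertices and maximum cut size $\mu$, one can construct in polynomial time a tensor such that, for $k=N$,*
$$
7N-4\sqrt\mu-24\le E^*\le7N-4\sqrt\mu. \tag{5.1}
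$$
*Consequently, unless $\mathrm P=\mathrm{NP}$, no algorithm computes a $(1+\varepsilon)$-estimate in time polynomial in $1/\varepsilon$ and the input length. An algorithm with running time $2^{o(1/\varepsilon^2)}$ times a polynomial would approximate $\mu$ within every fixed factor greater than one in time $2^{o(N)}$.*

*Proof.* Let $T\in\mathbb R^{N\times3N/2}$ be a signed vertex-edge incidence matrix. We use the standard facts
$$
\|T\|_2^2\le6,\qquad \max_{g\text{ real},\ \|g\|=1}\|Tg\|_1=\max_{x\in\{\pm1\}^N}\|T^Tx\|=2\sqrt\mu.
$$
On a main block of $2N$ diagonal positions, take the slice $I_{2N}$ and one slice $\operatorname{diag}(T_{:,e},-T_{:,e})$ for each edge $e$. This block has total energy $8N$. Add $p-2$ *heavy* slices, each equal to $wI_N$ on its own new block, where $w=16pN$.

For the upper bound, assign one coordinate vector to each heavy slice, which reproduces those slices exactly. On the other slices use the two columns $(1,\pm g)/\sqrt2$, where the unit vector $g$ maximizes $\|Tg\|_1$. Both transformed slices have the entries $(1\pm(Tg)_j)/\sqrt2$. Keeping the entry of larger modulus for each $j$ retains at least $N/2+2\sqrt\mu$ per slice. This proves the upper bound in (5.1).

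For the lower bound, let $Q$ be optimal, so its error is less than $8N$. If slice $l$ is heavy, its block contributes $w^2N\|(I-QQ^H)e_l\|^2$ to the projection error. Hence $\|Q^He_l\|^2\ge1/2$. Some transformed slice then has $N$ entries on this block, each of squared modulus at least $w^2/(2p)>8N$. All of them must be kept, which uses the entire rank of that slice. Distinct heavy blocks therefore use distinct transformed slices, and at most two slices keep any entry of the main block.

Consider one of those two slices. After multiplication by a phase, its entries on the main block are $c\pm v_j$, where $c\ge0$, $v=Tg$, and $c^2+\|g\|^2\le1$. Any $N$ of these entries have energy at most
$$
Nc^2+2\|v\|^2+2c\|\operatorname{Re}v\|_1\le Nc^2+12+4c\|g\|\sqrt\mu\le Nc^2+12+2\sqrt\mu.
$$
The two values of $c^2$ come from one row of $Q$, so their sum is at most one. The retained energy on the main block is thus at most $N+24+4\sqrt\mu$. This proves (5.1).

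Finally, $\mu\ge3N/4$. For a small constant $\zeta$, an estimate with $\varepsilon=\zeta/\sqrt N$ therefore determines $\mu$ with relative error $O(\zeta+N^{-1/2})$. Both consequences follow, since approximating the maximum cut size of cubic graphs within some constant factor greater than one is NP-hard [2]. $\square$

### 5.2. Dependence on the Projection Dimension

We use the following *pair labeling problem*. The input consists of pairwise disjoint nonempty sets $\mathcal L_{ij}=\mathcal L_{ji}\subseteq\{1,\dots,D\}$, one for each pair $\{i,j\}\subseteq\{1,\dots,p\}$, and a symmetric compatibility relation on labels. A solution chooses one label from each set so that the labels of any two pairs sharing an index are compatible.

**Theorem 5.2 (Reduction from Pair Labeling).** *Fix $\Gamma\ge1$. For $p\ge3$, pair labeling reduces in time polynomial in $p$ and $D$ to computing a $\Gamma$-estimate of $E^*$ for an $n\times n\times p$ tensor, where $n=O(p^3D^2)$ and $k$ is part of the input.*

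*Proof.* For $j<j'$, let $R_{jj'}$ contain all pairs
$$
\big(\operatorname{sgn}(j-i)\,a,\ \operatorname{sgn}(j'-i)\,b\big)
$$
such that $i\notin\{j,j'\}$ and the labels $a\in\mathcal L_{ij}$ and $b\in\mathcal L_{ij'}$ are compatible. The instance is solvable exactly when some integer skew-symmetric matrix $S$ satisfies
$$
(S_{ji},S_{j'i})\in R_{jj'}\qquad\text{for all }j<j'\text{ and }i\notin\{j,j'\}. \tag{5.2}
$$
Indeed, a solution $(a_{ij})$ gives $S_{ji}=\operatorname{sgn}(j-i)a_{ij}$. Conversely, (5.2) shows that $|S_{ji}|$ is a label of a pair containing $j$. Since $|S_{ji}|=|S_{ij}|$, that pair also contains $i$, so these absolute values form a solution.

*Construction.* Put $M=2D+1$ and $\rho=1/(100pM)$, and let $\Lambda\ge100pM^2$ be an integer. For $x\in\mathbb F^p$, write $\ell(x)=\sum_jx_j$. Define one group of linear forms for each $j$, and one for each $j<j'$:
$$
\{\Lambda x_j-a\ell(x):\ a\in\mathbb Z,\ |a|\le D\},
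$$
$$
\{\Lambda(x_j+Mx_{j'})-(a+Mb)\ell(x):\ (a,b)\in R_{jj'}\}.
$$
Let $K-1$ be the total number of forms in these groups. Add $K$ copies of every coordinate form $x_j$, giving $n=(p+1)K-1$ forms in all.

Frontal slice $j$ is the diagonal matrix of the coefficients of $x_j$. Set $h=(p-1)K+\binom p2$ and $k=n-h$, which is positive because $K>D\ge\binom p2$. Since $n_3=p$, there is no projection error. Each column $x$ of $\overline Q$ contributes the sum of the $h$ smallest squared moduli of the forms at $x$.

*A solution gives small error.* Given $S$ satisfying (5.2), take the orthogonal matrix $Q=\exp(S/\Lambda)$. We have $\|Q-I-S/\Lambda\|_2\le(pD/\Lambda)^2$. For its $i$th column $x$ and $j\ne i$, this gives
$$
|x_j|\le\frac{2pD}\Lambda,\qquad |\ell(x)-1|\le\frac{2p^2D}\Lambda,\qquad |\Lambda x_j-S_{ji}\ell(x)|\le\frac{3p^2D^2}\Lambda.
$$
There are $\binom p2$ groups whose indices avoid $i$, and each contains a form of modulus at most $3p^2M^3/\Lambda$. The same bound holds for $(p-1)K$ coordinate forms. Hence $E^*\le ph(3p^2M^3/\Lambda)^2$. A value of $\Lambda$ polynomial in $p$ and $D$ makes this less than $\rho^2/\Gamma$.

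*Small error gives a solution.* Suppose $E_{\mathcal A}(Q)\le\rho^2$, and call a value *small* if its modulus is at most $\rho$. At each column $x$ of $\overline Q$, at least $h$ forms are small. Since $(p-2)K+(K-1)<h$, all coordinates of $x$ except one, say $x_i$, are small. Multiply $x$ by a phase so that $x_i>0$. Then $x_i\ge1-\rho$ and $|\ell(x)-1|\le p\rho$.

Two forms in one group differ by a nonzero integer multiple of $\ell(x)$, so at most one of them is small. A form in a group whose indices include $i$ has modulus at least $\Lambda/2-2M^2>\rho$. To reach $h$ small forms, each of the other $\binom p2$ groups must contain one.

For each $j\ne i$, we thus obtain an integer $S_{ji}\in[-D,D]$ with
$$
|\Lambda x_j-S_{ji}\ell(x)|\le\rho,\qquad\text{and so}\qquad|\Lambda x_j-S_{ji}|\le0.01.
$$
If $(a,b)$ indexes the small form in group $(j,j')$, then
$$
|S_{ji}-a+M(S_{j'i}-b)|\cdot|\ell(x)|\le(M+2)\rho<|\ell(x)|.
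$$
The first factor is an integer, so it vanishes. This forces $(S_{ji},S_{j'i})=(a,b)\in R_{jj'}$.

Two columns with the same index $i$ would have inner product of modulus at least $(1-\rho)^2-p\rho^2>0$. Each index therefore belongs to exactly one column, which we denote by $x^{(i)}$. In the identity $\Lambda\langle x^{(i)},x^{(j)}\rangle=0$, the terms from coordinates $j$ and $i$ are within $0.02$ of $S_{ji}$ and $S_{ij}$, respectively. The remaining terms have total modulus at most $pM^2/\Lambda\le0.01$. Thus the integer $S_{ji}+S_{ij}$ is zero. With zero diagonal, $S$ is skew-symmetric and satisfies (5.2).

A $\Gamma$-estimate of $E^*$ is consequently at most $\rho^2$ exactly when the instance is solvable. $\square$

**Corollary 5.3 (The Exponent Depends on $p$).** *Fix $\Gamma\ge1$, let $f$ be computable, and let $I$ denote the input length. No algorithm computes a $\Gamma$-estimate in time $f(p)I^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$. An algorithm with running time $f(p)I^{o(p^2)}$ would decide 3-colorability of $N$-vertex graphs of maximum degree four in time $O(2^{\zeta N})$ for every $\zeta>0$.*

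*Proof.* To encode the $\mathrm W[1]$-hard problem of finding a clique of size $p$ [3], let a label for $\{i,j\}$ assign two adjacent vertices to $i$ and $j$. Labels are compatible if they agree on their shared index. For a graph with $N$ vertices, $D\le p^2N^2$.

For 3-coloring, fix a large $p$. By Cygan et al. [5, Lemma 2], for large $N$ one can partition the vertices in polynomial time into $p$ independent sets with $O(N/p^2)$ edges between any two. The implied constant does not depend on $p$. Let the labels for $\{i,j\}$ be the proper 3-colorings of the subgraph formed by the edges between sets $i$ and $j$. Labels are compatible if they agree on common vertices. A solution exists exactly when the graph is 3-colorable, and $D\le p^22^{O(N/p^2)}$. Apply Theorem 5.2 with $p$ sufficiently large in terms of $\zeta$. $\square$

## 6. Conclusions

We extended the Eckart–Young guarantee of [10] from one projected product to all projected products of the same dimension, at the price of a factor $1+\varepsilon$. For fixed $p$ and $\varepsilon$, the transformation is found in polynomially many arithmetic operations for every rank $k$. We also determined, asymptotically in $p$, the worst-case loss from searching only within a leading mode-3 subspace.

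We have not run numerical experiments, and the exhaustive search in Algorithm 1 is not intended as a practical method. Theorem 3.2 can be used on its own: it reduces the search space of an iterative method from $\mathrm{St}_{n_3,p}$ to $\mathrm{St}_{m,p}$ with an explicit bound on the increase in the optimal error.

Two questions remain open. The first is the exact value of $c(p,m,k)$ for finite $p\ge2$, where our bounds on $1-1/c$ differ by the factor $\sqrt{1-1/p}$ and the lower bound requires $k\ge p-1$. The second is whether the factor $2^{O(p^2/\varepsilon^2)}$ can be reduced when $p$ and $1/\varepsilon$ grow together, since our reductions treat these two parameters separately.

## References

1. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
2. P. Berman and M. Karpinski. On some tighter inapproximability results. ICALP, 1999.
3. R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* 141, 1995.
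4. M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. STOC, 2015.
5. M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. arXiv:1602.05016.
6. L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* 21, 2000.
7. M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.
8. D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for k-means, PCA and projective clustering. arXiv:1807.04518.
9. P. Hoyos and J. Kileel. Singular value decompositions over $*$-algebras with applications to tensor decompositions. arXiv:2610.40450.
10. K. Keegan and E. Newman. Projected tensor-tensor products for efficient computation of optimal multiway data representations. arXiv:2409.19402.
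11. M. E. Kilmer, L. Horesh, H. Avron, and E. Newman. Tensor-tensor algebra for optimal representation and compression of multiway data. *Proc. Natl. Acad. Sci.* 118, 2021.
12. H. Kong, C. Lu, and Z. Lin. Tensor Q-rank: New data dependent definition of tensor rank. *Machine Learning* 110, 2021.
13. A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.
14. U. Mor. Sufficient and necessary conditions for Eckart-Young like result for tubal tensors. arXiv:2512.24405.
15. E. Newman and K. Keegan. Optimal matrix-mimetic tensor algebras via variable projection. *SIAM J. Matrix Anal. Appl.* 46, 2025.
16. Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. SODA, 2019.
17. Y. Yang. On approximation algorithm for orthogonal low-rank tensor approximation. arXiv:2012.14594.
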